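\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Anderson Mixing Inside the Projection:\\
Krylov Rates for Affine Composite Max Fixed Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an Anderson method retains the accelerated and superlinear
convergence of Krylov methods on the nonsmooth problem $u=H(P_\Omega(Q(u)))$.
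Let $H$ and $Q$ be affine, and let the linear part $A$ of $Q\circ H$ have norm
less than one. Let $I-A$ have numerical range in a sector of half-angle
$\theta<\pi/2$, and let $\lambda_i$ be the eigenvalues of its symmetric part.
The method has full memory and no parameters, and it solves a small nonsmooth
equation exactly at each step. From any initial point, it reduces the error by a
factor $\epsilon\le1/100$ within a constant multiple of
\[
\inf_{0<\lambda\le1}\ \lambda^{-\pi/(2\pi-2\theta)}
\Big(\log\frac1\epsilon+\sum_{\lambda_i<\lambda}\log\frac{\lambda}{\lambda_i}\Big)
\]
evaluations of $Q\circ H$. The constant is absolute, and no smoothing, strict
complementarity or bound on the coefficients is needed. For fixed $\theta$, on
every class of problems defined by an upper bound for the sum, no deterministic
method is better by more than a constant factor, even without the projection.
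For the planar obstacle problem with mesh size $h$, the count is
$O(h^{-1}\sqrt{\log(1/\epsilon)})$. A restarted version has the corresponding
local rate when $H$ and $Q$ are nonlinear with Lipschitz derivatives.
\end{abstract}

\section{Introduction}
The subject of this paper is the composite max fixed point problem of Bian and
Chen \cite{BC},
\begin{equation}\label{eq-G}
u=G(u):=H(P_\Omega(Q(u))).
\end{equation}
Here $Q:\R^n\to\R^l$ and $H:\R^l\to\R^n$ are smooth, their Lipschitz constants
satisfy $c:=c_Hc_Q<1$, and $P_\Omega$ is the Euclidean projection onto a box.
Our convergence results allow any nonempty closed convex set $\Omega$. With
$T:=Q\circ H$, problem \eqref{eq-G} is equivalent to
\begin{equation}\label{eq-T}
v=P_\Omega(T(v)).
\end{equation}
The solutions are related by $v^*=P_\Omega(Q(u^*))$ and $u^*=H(v^*)$, so that
$\|H(v)-u^*\|\le c_H\|v-v^*\|$. We measure cost by the number of evaluations of
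$T$.

Anderson acceleration \cite{Anderson} replaces the Picard step by an affine
combination $\sum_j\alpha_jG(u_j)$ of stored values. The coefficients either
minimize the mixed residual $\sum_j\alpha_j(G(u_j)-u_j)$ or, in the type-I
version \cite{FS}, make it orthogonal to the differences of the $u_j$. For affine
$G$ and full memory, the two versions are essentially GMRES and the Arnoldi
method \cite{WN}. This explains two effects. First, the number of steps can be a
fractional power of $1/(1-c)$. The power is $1/2$ for symmetric problems, and in
general it depends on an angle \cite{CEMMU,DTT}. Second, the convergence speeds
up as the few worst eigenvalues cease to matter \cite{AL,BK}.

The theory for nonsmooth $G$ has mostly aimed at the Picard factor $c$. The local
theorem of Toth and Kelley \cite{TK} assumes smoothness and bounded coefficients.
Bian, Chen and Kelley \cite{BCK} allowed a small nonsmooth term. For
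\eqref{eq-G}, Bian and Chen \cite{BC} introduced a smoothing that preserves the
fixed point, and obtained the local r-factor $c$ for bounded coefficients; see
\cite{LB} for an extension. The local results in \cite{LBWW,MJ} concern
situations in which the map is smooth near its fixed point. The globalized method
of Bian and Li \cite{BL} has factor $c$ when $G$ is differentiable at $u^*$ and
the coefficients are bounded. Jia, Shehu and Yao \cite{JSY} obtained finite
termination for piecewise affine problems, assuming that the iterates eventually
stay in one piece. Quartz, Liu and De Sterck \cite{QLD} showed that the
unmodified method of any depth $m\ge2$ can diverge for every $c>0$.

Other methods give the first effect when there is a potential. Accelerated
proximal gradient methods \cite{Nesterov} solve symmetric problems in
$O((1-c)^{-1/2}\log(1/\epsilon))$ steps. Lee, Ryu and Yun \cite{LRY} treat
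nonsymmetric operators whose gradient part can be evaluated separately. These
bounds depend on condition numbers only and do not show the second effect.

We prove that both effects survive the projection, from any initial point and
however often the active set changes. The method, which we call p-Anderson, mixes
the values of $T$ and keeps $P_\Omega$ in the equation for the coefficients.
Section \ref{sec2} defines it and proves global convergence with factor $c$ for
affine $T$. Section \ref{sec3} contains the main result, Theorem \ref{th-main},
which gives the bound in the abstract for affine $T$. It also contains a local
version for nonlinear $T$. Section \ref{sec4} gives a lower bound for
deterministic methods, which matches for each fixed angle and already holds for
$\Omega=\R^l$. Thus, on these classes, nonsmoothness costs at most a constant
factor in evaluations. We also show that fast termination for matrices with two
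eigenvalues is lost for every deterministic method. Section \ref{sec5} gives two
applications.

Several ingredients have a history. Sun and Han \cite{SH}, among others,
approximate only the smooth part of a projection equation by secant updates. The
affine model of $T$ used here is that of Gay and Schnabel \cite{GS}. For smooth
convex minimization, it is known that orthogonality to all earlier directions
gives acceleration \cite{DT,NY}. Inequality \eqref{eq-ZF} is of Zames--Falb type
\cite{ZF}, and determinants are a familiar measure of progress for quasi-Newton
methods \cite{BN}.

\section{Global convergence of p-Anderson}\label{sec2}
Step $k$ of Algorithm \ref{alg1} needs one new value of $T$. For $k=0$ there is
no orthogonality condition, so $w_0=v_0$.

\begin{algorithm}[ht]
\caption{p-Anderson}\label{alg1}
Choose $v_0\in\R^l$.

\textbf{for} $k=0,1,\ldots$ \textbf{do}

\qquad evaluate $T(v_k)$;

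\qquad find $\alpha_0,\ldots,\alpha_k$ with $\sum_j\alpha_j=1$ such that the vectors
\[
w_k=\sum_{j=0}^k\alpha_jv_j,\qquad
F_k=P_\Omega\Big(\sum_{j=0}^k\alpha_jT(v_j)\Big)-w_k
\]
\qquad satisfy
\begin{equation}\label{eq-sub}
\ip{F_k}{v_i-v_0}=0,\qquad i=1,\ldots,k;
\end{equation}
\qquad if $F_k=0$, stop; otherwise set $v_{k+1}=w_k+F_k$.

\textbf{end for}
\end{algorithm}

The output after $k\ge1$ evaluations is the average
\begin{equation}\label{eq-avg}
\bar w_k=\sum_{i=0}^{k-1}t_iw_i,\qquad
t_i=\frac{\|F_i\|^{-2}}{\sum_{j=0}^{k-1}\|F_j\|^{-2}}.
\end{equation}
If the algorithm has stopped at a step $i<k$, we set $\bar w_k=w_i$. For affine
$T$ and $\Omega=\R^l$, the algorithm is the type-I Anderson method, and
\eqref{eq-avg} is the classical formula that recovers the GMRES iterates from the
Arnoldi iterates \cite{Brown}.

\begin{assumption}\label{ass}
The set $\Omega$ is nonempty, closed and convex, and $T(v)=Av+b$, where
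\begin{itemize}
\item[(i)] $\|A\|\le c<1$;
\item[(ii)] $\theta\in[0,\pi/2)$ and $|\arg(\xi^*(I-A)\xi)|\le\theta$ for all
nonzero $\xi\in\mathbb{C}^l$.
\end{itemize}
\end{assumption}

Condition (ii) only names an angle. It holds with $\theta=\arcsin c$ by (i), and
with $\theta=0$ if $A$ is symmetric. Put
\[
M=I-A,\qquad S=\tfrac12(M+M^{\rm T}),\qquad \|x\|_S^2=\ip{Sx}{x},\qquad
\gamma=\frac{\pi}{2\pi-2\theta}\in[\tfrac12,1).
\]
Let $1-c\le\lambda_1\le\cdots\le\lambda_l$ be the eigenvalues of $S$, and define
\begin{equation}\label{eq-D}
D_A(\lambda)=\sum_{\lambda_i<\lambda}\log\frac{\lambda}{\lambda_i},\qquad\lambda>0.
\end{equation}
Since $\|Mx\|^2=2\|x\|_S^2-\|x\|^2+\|Ax\|^2\le2\|x\|_S^2$, we have
\begin{equation}\label{eq-coco}
\ip{Mx}{y}+r\|y\|^2\ge-\frac{\|Mx\|^2}{4r}\ge-\frac{\|x\|_S^2}{2r},
\qquad x,y\in\R^l,\ r>0.
\end{equation}
The algorithm commutes with translations. Whenever Assumption \ref{ass} is in
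force, we therefore take $v_0=0$ in the analysis and write
$V_k=\spn\{v_1,\ldots,v_k\}$, with $V_0=\{0\}$.

\begin{theorem}\label{th-basic}
Under Assumption \ref{ass}, equation \eqref{eq-sub} has a unique solution at each
step. The algorithm stops at a step $k_*\le l$, and $w_{k_*}=v^*$. For
$k\le k_*$, the vectors $F_0,\ldots,F_{k-1}$ are an orthogonal basis of $V_k$, and
\begin{equation}\label{eq-c}
\|w_k-v^*\|\le\frac{\dist(v^*,V_k)}{\sqrt{1-c^2}}
\le\frac{c^k}{\sqrt{1-c^2}}\|v_0-v^*\|.
\end{equation}
\end{theorem}
\begin{proof}
Let $\Pi_k$ be the orthogonal projection onto $V_k$. As $T$ is affine,
\eqref{eq-sub} says that $w_k$ is a fixed point of the contraction
$\Pi_k\circ P_\Omega\circ T$ on $V_k$. Hence $w_k$ exists and is unique. If
$F_k\ne0$, then $V_{k+1}$ is the orthogonal sum of $V_k$ and $\spn\{F_k\}$. By
induction $\dim V_k=k$, so the coefficients are unique and $F_{k_*}=0$ for some
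$k_*\le l$. This means that $w_{k_*}$ solves \eqref{eq-T}.

Let $\delta_k=\dist(v^*,V_k)$, $v=P_\Omega(T(w_k))$ and
$d=\Pi_k(w_k-v^*)=\Pi_k(v-v^*)$. Then
\[
\|d\|^2+\|(I-\Pi_k)(v-v^*)\|^2=\|v-v^*\|^2\le c^2\|w_k-v^*\|^2
=c^2(\|d\|^2+\delta_k^2).
\]
Thus $\|d\|^2\le c^2\delta_k^2/(1-c^2)$, which gives the first inequality in
\eqref{eq-c}. For $k<k_*$ we have $v=v_{k+1}$ and
$\delta_{k+1}\le\|(I-\Pi_k)(v-v^*)\|\le c\delta_k$, which gives the second.
\end{proof}

Set $v_{k_*+1}=v^*$, and for $i\le k_*$ let
$g_i=T(w_i)-v_{i+1}=b-Mw_i-F_i$. The rest of the analysis rests on the relations
\begin{align}
\ip{F_i}{w_t}&=0\quad(t\le i),\qquad \ip{F_i}{F_t}=0\quad(t\ne i),\label{eq-orth}\\
\ip{g_i}{v_{t+1}-v_{i+1}}&\le0\quad(\text{all }i,t\le k_*).\label{eq-normal}
\end{align}
The last one holds because $v_{i+1}=P_\Omega(T(w_i))$ and $v_{t+1}\in\Omega$.

\begin{lemma}\label{lem-pair}
Under Assumption \ref{ass}, $\|w_i-w_J\|_S^2\le2\ip{F_i}{w_J}$ for all
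$i<J\le k_*$.
\end{lemma}
\begin{proof}
Let $x=w_i-w_J$ and $f=F_i-F_J$. By \eqref{eq-normal},
$\ip{g_i-g_J}{v_{i+1}-v_{J+1}}\ge0$, that is, $\ip{Mx+f}{x+f}\le0$. By
\eqref{eq-orth}, $\ip fx=-\ip{F_i}{w_J}$. Hence \eqref{eq-coco} with $r=1$ gives
\[
\ip{F_i}{w_J}\ge\|x\|_S^2+\ip{Mx}{f}+\|f\|^2\ge\tfrac12\|x\|_S^2.\qedhere
\]
\end{proof}

\begin{remark}\label{rem-cost}
Equation \eqref{eq-sub} has $k$ free unknowns and needs no further values of $T$.
For a box, it is the fixed point equation of a piecewise affine contraction on
$\R^k$, one evaluation of which takes $O(lk)$ operations. It is more expensive
than the least squares problem of the usual Anderson method. We assume that it is
solved exactly, and our bounds do not count this work.
\end{remark}

\section{Accelerated convergence of p-Anderson}\label{sec3}
\subsection{Two estimates for the residuals}
For $N\ge1$ and $k+N\le k_*$, let
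\[
s(k,N)=\Big(\sum_{i=k}^{k+N-1}\|F_i\|^{-2}\Big)^{-1/2}.
\]
We compare this quantity, in both directions, with distances from a later iterate
$w_J$ to the spaces $V_i$. It is essential that $w_J$ may be any later iterate,
and not only $v^*$. In both proofs we write $y_i=\ip{F_i}{w_J}/\|F_i\|$ for $i<J$.
By Lemma \ref{lem-pair} and Theorem \ref{th-basic},
\begin{equation}\label{eq-y}
y_i\ge0,\qquad \dist(w_J,V_k)^2=\sum_{i=k}^{J-1}y_i^2.
\end{equation}

\begin{lemma}\label{lem-up}
Under Assumption \ref{ass}, if $k+N\le J\le k_*$, then
\[
s(k,N)\le96\,N^{-1/\gamma}\dist(w_J,V_k).
\]
\end{lemma}
\begin{proof}
Let $\nu=1-2\theta/\pi\in(0,1]$, so that $1/\gamma=1+\nu$. We first choose
weights for the inequalities \eqref{eq-normal}. The power series
$h(\zeta)=1-(1-\zeta)^\nu$ has no constant term, and its coefficients are
nonnegative with sum one. Hence the coefficients of $\chi=1/(3-2h)$ are also
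nonnegative with sum one. Define
\begin{equation}\label{eq-p}
p(\zeta)=\sum_{i\ge0}p_i\zeta^i=\frac1{2+(1-\zeta)^{-\nu}}
=(1-\zeta)^\nu\chi(\zeta)=\frac{1-\chi(\zeta)}2,
\end{equation}
and put $p_i=0$ for $i<0$. Then $p_0=1/3$, $p_i\le0$ for $i\ge1$, and
$a_i:=p_0+\cdots+p_i\ge0$.

Fix $j\in\{k,\ldots,k+N-1\}$. Up to \eqref{eq-window}, the indices $i$ and $t$
run over $\{j,\ldots,k+N-1\}$. The matrix $(p_{i-t})$ is lower triangular, its
$i$th row has sum $a_{i-j}$, and its column sums are nonnegative. By
\eqref{eq-normal},
\begin{equation}\label{eq-ZF}
\begin{aligned}
\sum_{i,t}p_{i-t}\ip{g_i-g_J}{v_{t+1}-v_{J+1}}
={}&\sum_{i>t}p_{i-t}\ip{g_i}{v_{t+1}-v_{i+1}}
+\sum_ia_{i-j}\ip{g_i}{v_{i+1}-v_{J+1}}\\
&+\sum_t\Big(\sum_ip_{i-t}\Big)\ip{g_J}{v_{J+1}-v_{t+1}}\ \ge\ 0.
\end{aligned}
\end{equation}
With $x_i=w_i-w_J$ and $f_i=F_i-F_J$, this reads
\begin{equation}\label{eq-four}
\sum_{i,t}p_{i-t}\ip{Mx_i+f_i}{x_t+f_t}\le0.
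\end{equation}

We now examine the four terms in \eqref{eq-four}. Let $z_t=\sum_ip_{i-t}x_i$, and
let $e_i$ be the coefficients of $(1-\zeta)^{-\nu}$. Inverting the triangular
Toeplitz matrix by \eqref{eq-p} gives $x_t=2z_t+\sum_{i\ge t}e_{i-t}z_i$. For
$0<r<1$ and $\hat z(\omega)=\sum_tz_t{\rm e}^{{\rm i}t\omega}$,
\[
\sum_{i\ge t}e_{i-t}r^{i-t}\ip{Mz_t}{z_i}
=\frac1{2\pi}\int_0^{2\pi}(1-r{\rm e}^{{\rm i}\omega})^{-\nu}\,
\hat z(\omega)^*M\hat z(\omega)\,{\rm d}\omega .
\]
The two factors of the integrand have arguments of modulus at most
$\nu\pi/2=\pi/2-\theta$ and $\theta$. So the integrand has nonnegative real part.
Letting $r\uparrow1$, we obtain
\[
\sum_{i,t}p_{i-t}\ip{Mx_i}{x_t}=\sum_t\ip{Mz_t}{x_t}\ge2\sum_t\|z_t\|_S^2 .
\]
By \eqref{eq-orth}, the other three terms are
\begin{align*}
\sum_{i,t}p_{i-t}\ip{Mx_i}{f_t}&=\sum_t\ip{Mz_t}{F_t}-\sum_ia_{i-j}\ip{Mx_i}{F_J},\\
\sum_{i,t}p_{i-t}\ip{f_i}{x_t}&=-\sum_ia_{i-j}\|F_i\|y_i,\\
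\sum_{i,t}p_{i-t}\ip{f_i}{f_t}&=\frac13\sum_t\|F_t\|^2+\sum_ia_{i-j}\|F_J\|^2 .
\end{align*}
From \eqref{eq-coco} with $r=1/4$ and $r=1$, and from Lemma \ref{lem-pair},
\[
2\|z_t\|_S^2+\ip{Mz_t}{F_t}\ge-\tfrac14\|F_t\|^2,\qquad
\|F_J\|^2-\ip{Mx_i}{F_J}\ge-\tfrac12\|x_i\|_S^2\ge-\|F_i\|y_i .
\]
Inserting these relations in \eqref{eq-four} yields
\begin{equation}\label{eq-window}
\sum_{i=j}^{k+N-1}\|F_i\|^2\le24\sum_{i=j}^{k+N-1}a_{i-j}\|F_i\|y_i .
\end{equation}

Finally, multiply \eqref{eq-window} by $j-k+1$ and sum over $j$. For $0\le i<N$,
the weight of $\|F_{k+i}\|^2$ on the left is at least $(i+1)^2/2$. The weight of
$24\|F_{k+i}\|y_{k+i}$ on the right is the coefficient of $\zeta^i$ in
$p(\zeta)(1-\zeta)^{-3}=\chi(\zeta)(1-\zeta)^{\nu-3}$. The coefficients of
$(1-\zeta)^{\nu-3}$ increase. Therefore, by Bernoulli's inequality, this weight
is at most
\[
\prod_{t=1}^i\Big(1+\frac{2-\nu}t\Big)\le(i+1)^{2-\nu}\le N^{1-\nu}(i+1).
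\]
Let $X^2=\sum_{i=0}^{N-1}(i+1)^2\|F_{k+i}\|^2$. The Cauchy--Schwarz inequality
and \eqref{eq-y} give $X\le48N^{1-\nu}\dist(w_J,V_k)$. The Cauchy--Schwarz
inequality also gives $N^2/2\le\sum_{i=0}^{N-1}(i+1)\le X/s(k,N)$. The lemma
follows.
\end{proof}

The opposite estimate involves the eigenvalues. Fix $\lambda>0$. Let $S_\lambda$
be the matrix obtained from $S$ by replacing each eigenvalue $\lambda_i$ with
$\max\{\lambda_i,\lambda\}$. For a subspace $V$ with basis matrix $U$, set
\[
\Phi(V)=\frac{\det(U^{\rm T}SU)}{\det(U^{\rm T}S_\lambda U)},\qquad\Phi(\{0\})=1 .
\]
This does not depend on the basis. For $x\notin V$, the formula for Gram
determinants gives
\begin{equation}\label{eq-gram}
\Phi(V+\spn\{x\})=\Phi(V)\,\frac{\dist_S(x,V)^2}{\dist_{S_\lambda}(x,V)^2},
\end{equation}
where a subscript indicates the inner product. Since $S\preceq S_\lambda$, the
function $\Phi$ does not increase when the subspace grows. In particular,
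\begin{equation}\label{eq-Phi}
\exp(-D_A(\lambda))=\Phi(\R^l)\le\Phi(V)\le1 .
\end{equation}

\begin{lemma}\label{lem-down}
Under Assumption \ref{ass}, if $k+N\le J\le k_*$, then
\[
\dist(w_J,V_{k+N})\le\frac2\lambda\,\frac{\Phi(V_k)}{\Phi(V_J)}\,s(k,N).
\]
\end{lemma}
\begin{proof}
Put $\tau_i=\dist(w_J,V_i)$ and $\sigma=\lambda\Phi(V_J)/\Phi(V_k)$. We may assume
that $\tau_{k+N}>0$. For $k\le i<k+N$ we have
$V_k\subseteq V_i\subset V_i+\spn\{w_J\}\subseteq V_J$. Hence \eqref{eq-gram},
$S_\lambda\succeq\lambda I$ and Lemma \ref{lem-pair} imply
\[
\sigma\tau_i^2\le\dist_S(w_J,V_i)^2\le\|w_J-w_i\|_S^2\le2\|F_i\|y_i .
\]
As $y_i^2=\tau_i^2-\tau_{i+1}^2$, it follows that
\[
\frac{\sigma^2}{4\|F_i\|^2}\le\frac{\tau_i^2-\tau_{i+1}^2}{\tau_i^4}
\le\frac1{\tau_{i+1}^2}-\frac1{\tau_i^2}.
\]
Summation over $i$ gives $\sigma^2/(4s(k,N)^2)\le\tau_{k+N}^{-2}$.
\end{proof}

\subsection{The convergence rate}
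Together, the two lemmas say that over two consecutive blocks of steps either $s$
decreases or $\Phi$ does. By \eqref{eq-Phi}, the total decrease of $\Phi$ is
limited.

\begin{theorem}\label{th-main}
Let Assumption \ref{ass} hold. Let $\lambda>0$, and let $N$ be a positive integer
with $\lambda N^{1/\gamma}\ge192\,{\rm e}$, for example
$N=N_\lambda:=\lceil(522/\lambda)^\gamma\rceil$. Then, for every $v_0$ and every
$k\ge N$,
\begin{equation}\label{eq-main}
\|\bar w_k-v^*\|\le
\exp\Big(\frac32D_A(\lambda)-\frac12\Big\lfloor\frac kN\Big\rfloor\Big)\|v_0-v^*\| .
\end{equation}
\end{theorem}
\begin{proof}
If $k>k_*$, then $\bar w_k=v^*$. Otherwise, let $m=\lfloor k/N\rfloor$,
$s_j=s(jN,N)$ and $\Phi_j=\Phi(V_{jN})$. Lemma \ref{lem-up} with $J=k_*$ gives
$s_0\le\lambda\|v^*\|/(2{\rm e})$. For $0\le j\le m-2$, Lemmas \ref{lem-up} and
\ref{lem-down} with $J=(j+2)N$ give
\[
s_{j+1}\le\frac{\lambda}{2{\rm e}}\dist(w_J,V_{(j+1)N})
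\le\frac1{\rm e}\,\frac{\Phi_j}{\Phi_{j+2}}\,s_j .
\]
We multiply these inequalities and use \eqref{eq-Phi} to get
\[
s(0,k)\le s_{m-1}\le\frac\lambda2\,{\rm e}^{-m}\frac{\Phi_0\Phi_1}{\Phi_{m-1}\Phi_m}\|v^*\|
\le\frac\lambda2\exp(2D_A(\lambda)-m)\|v^*\| .
\]
By orthogonality, the weights in \eqref{eq-avg} satisfy
$\|\sum_it_iF_i\|=s(0,k)$. Convexity and Lemma \ref{lem-pair} with $J=k_*$ now give
\[
\lambda_1\|\bar w_k-v^*\|^2\le\sum_it_i\|w_i-v^*\|_S^2
\le2\sum_it_i\ip{F_i}{v^*}\le2s(0,k)\|v^*\| .
\]
Since $\lambda/\lambda_1\le\exp(D_A(\lambda))$ and $v_0=0$, we obtain
\eqref{eq-main}.
\end{proof}

The algorithm uses neither $\theta$ nor $\lambda$, so \eqref{eq-main} holds for
all admissible choices at once. The choice $\lambda=\lambda_1$ has
$D_A(\lambda)=0$ and gives $O((1-c)^{-\gamma}\log(1/\epsilon))$ evaluations. As
$k$ grows, larger values of $\lambda$ become favorable, and this is the
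superlinear effect. Since $\bar w_k\in V_k$, \eqref{eq-c} shows that
\eqref{eq-main} also holds for $w_k$, $N\le k\le k_*$, with the extra factor
$(1-c^2)^{-1/2}$.

For a function $D:(0,1]\to[0,\infty)$, let $\mathcal A(\theta,D)$ be the class of
real square matrices $A$, of any size, that satisfy $\|A\|<1$, Assumption
\ref{ass}-(ii), and $D_A\le D$ on $(0,1]$. Define
\begin{equation}\label{eq-K}
K(\epsilon)=\inf_{0<\lambda\le1}\lambda^{-\gamma}\big(D(\lambda)+\log(1/\epsilon)\big).
\end{equation}

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold with $A\in\mathcal A(\theta,D)$, and let
$0<\epsilon\le1/{\rm e}$. Then $\|\bar w_k-v^*\|\le\epsilon\|v_0-v^*\|$ for all
$k\ge1600K(\epsilon)$.
\end{corollary}
\begin{proof}
Put $\Lambda=\log(1/\epsilon)\ge1$. By \eqref{eq-main}, it suffices that
$k\ge N_\lambda\lceil3D(\lambda)+2\Lambda\rceil$ for some $\lambda\in(0,1]$. This
product is at most $523\lambda^{-\gamma}\cdot3(D(\lambda)+\Lambda)$, and
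$3\cdot523<1600$.
\end{proof}

\subsection{A restarted algorithm for nonlinear problems}
If $T$ is nonlinear, large coefficients may amplify the error of the affine
model. Algorithm \ref{alg2} avoids this by evaluating $T$ at well separated
points with the same affine hull. Each cycle takes at most $m$ evaluations.

\begin{algorithm}[ht]
\caption{p-Anderson(m)}\label{alg2}
Choose $x_0\in\R^l$ and a positive integer $m$.

\textbf{for} $j=0,1,\ldots$ \textbf{do}

\qquad run steps $k=0,\ldots,m-1$ of Algorithm \ref{alg1} from $v_0=x_j$, with
the update replaced by
\[
v_{k+1}=v_0+\|F_0\|\,F_k/\|F_k\|;
\]
\qquad set $x_{j+1}=\bar w_m$.

\textbf{end for}
\end{algorithm}

\begin{theorem}\label{th-local}
Let $\Omega$ be closed and convex, and let $v^*$ solve \eqref{eq-T}. Suppose that
$T'$ exists and is $L$-Lipschitz on the ball of radius $\delta$ about $v^*$, and
that $A=T'(v^*)$ satisfies (i) and (ii) of Assumption \ref{ass}. Let $\lambda>0$,
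$m$ and $\hat q$ satisfy
\[
q:=\exp\Big(\frac32D_A(\lambda)-\frac12\Big\lfloor\frac m{N_\lambda}\Big\rfloor\Big)<\hat q<1 .
\]
There is $\delta_0>0$, depending only on $\delta$, $L$, $c$, $m$ and $\hat q-q$,
such that if $\|x_0-v^*\|\le\delta_0$, then Algorithm \ref{alg2} is well defined
and
\[
\|x_{j+1}-v^*\|\le\hat q\,\|x_j-v^*\|,\qquad j=0,1,\ldots.
\]
\end{theorem}
\begin{proof}
Consider one cycle from $x=x_j$, with $\varrho=\|x-v^*\|$ small. The constants in
$O(\cdot)$ depend only on $L$, $c$ and $m$. The map $T$ is nonexpansive within
distance $3\varrho$ of $v^*$. So $\|F_0\|\le2\varrho$, and all evaluation points
lie within that distance. With $q_i=F_i/\|F_i\|$, we can write
\[
T(v_{i+1})-T(x)=\|F_0\|(Aq_i+d_i),\qquad\|d_i\|\le3L\varrho .
\]
Suppose that $q_0,\ldots,q_{k-1}$ are orthonormal, and let
$E_k=\sum_{i<k}d_iq_i^{\rm T}$. The nuclear norm of $E_k$ is at most $3mL\varrho$.
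Thus $T_k(v)=T(x)+(A+E_k)(v-x)$ is an affine contraction, and it agrees with $T$
at $v_0,\ldots,v_k$. As in Theorem \ref{th-basic}, equation \eqref{eq-sub} has a
unique solution, and $F_k$ is orthogonal to $q_0,\ldots,q_{k-1}$. By induction,
the cycle is well defined.

Let $\widetilde T$ be the last of the maps $T_k$, let $\widetilde A$ be its linear
part, and let $\tilde v=P_\Omega(\widetilde T(\tilde v))$. For an affine map, $w_k$
and $F_k$ depend on $v_0,\ldots,v_k$ only through their affine hull. Hence
$x_{j+1}$ equals the output $\bar w_m$ of Algorithm \ref{alg1} for $\widetilde T$,
started at $x$. Moreover,
\[
\|\tilde v-v^*\|\le\frac{\|\widetilde T(v^*)-T(v^*)\|}{1-\|\widetilde A\|}=O(\varrho^2).
\]
Since $|\xi^*M\xi|\ge(1-c)\|\xi\|^2$, the matrix $\widetilde A$ satisfies (ii) with
an angle $\tilde\theta\le\theta+O(\varrho)$. We have $N_\lambda\le m$ because
$q<1$, and $522>192\,{\rm e}$. So $N_\lambda$ is admissible in Theorem
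\ref{th-main} for the angle $\tilde\theta$ when $\varrho$ is small. By Lidskii's
inequality, the absolute changes of the ordered eigenvalues of $S$ sum to at most
the nuclear norm of the perturbation. This gives
$D_{\widetilde A}(\lambda)\le D_A(\lambda)+O(\varrho)$. Theorem \ref{th-main} now
yields $\|x_{j+1}-\tilde v\|\le(q+O(\varrho))\|x-\tilde v\|$. Therefore
$\|x_{j+1}-v^*\|\le(q+O(\varrho))\varrho\le\hat q\varrho$ for small $\varrho$, and
induction on $j$ finishes the proof.
\end{proof}

The radius $\delta_0$ does not depend on the dimension, on $\Omega$, or on the
position of $T(v^*)$ relative to the kinks of $P_\Omega$. With $\lambda=1-c$ and
$m=N_\lambda$, we have $q^{1/m}=\exp(-1/(2N_\lambda))$. This factor per evaluation
differs from one by a quantity of order $(1-c)^\gamma$, against $1-c$ for the
factor in \cite{BC}.

\section{Lower bounds}\label{sec4}
A \emph{deterministic method with $k$ evaluations} chooses points
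$y_1,\ldots,y_k$ at which $T$ is evaluated, and then an output $y_{k+1}$. Each
point may be any function of $l$, $\Omega$, $v_0$ and the values already
received. In particular, the method may be designed for the class of matrices at
hand, and it may use any number of projections. We use the resisting oracle
technique of Nemirovsky \cite{Nemirovsky}.

\begin{theorem}\label{th-lower}
Let $\theta\in[0,\pi/2)$, $D:(0,1]\to[0,\infty)$ and $0<\epsilon\le1/100$. Let $k$
be an integer with $1\le k\le K(\epsilon)\cos\theta/512$. For every deterministic
method with $k$ evaluations, there is a problem with $\Omega=\R^l$, $v_0=0$ and
$T(v)=Av+b$, $A\in\mathcal A(\theta,D)$, on which
$\|y_{k+1}-v^*\|>\epsilon\|v_0-v^*\|$.
\end{theorem}
\begin{proof}
Write $K=K(\epsilon)$, $\Lambda=\log(1/\epsilon)\le K$, $\beta=1/\gamma\in(1,2]$,
$n=2k$ and $\mu=\min\{1,(2\Lambda/K)^\beta\}$. Let
$(1-\zeta)^\beta=\sum_jb_j\zeta^j$, with $b_j=0$ for $j<0$. Define the upper
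Hessenberg matrices
\[
R=(-b_{j-i+1})_{i,j=0}^{n-1},\qquad B=(1-\mu)I-\tfrac18R .
\]

First we check that $B\in\mathcal A(\theta,D)$. We have $b_1=-\beta$, and the other
$b_j$ are nonnegative with sum $\beta$. So
$\|B\|\le|1-\mu-\beta/8|+\beta/8\le\max\{1-\mu,1/2\}<1$. For
$\hat\xi(\omega)=\sum_j\xi_j{\rm e}^{-{\rm i}j\omega}$,
\[
\xi^*(I-B)\xi=\frac1{2\pi}\int_0^{2\pi}f(\omega)|\hat\xi(\omega)|^2{\rm d}\omega,\qquad
f(\omega)=\mu+\frac18\Big(2\sin\frac\omega2\Big)^\beta
{\rm e}^{{\rm i}\theta(1-\omega/\pi)} .
\]
This proves (ii), and shows that $D_B(\lambda)=0$ for $\lambda\le\mu$. Now let
$\mu<\lambda\le1$. The function $\varphi(t)=\max\{0,\log(\lambda/t)\}$ is convex,
and the functions $|\hat\xi|^2$ sum to $n$ over any orthonormal basis. We apply
Jensen's inequality to each vector of an orthonormal eigenbasis of the symmetric
part of $I-B$. Since ${\rm Re}\,f(\pi t)={\rm Re}\,f(2\pi-\pi t)\ge t^\beta\cos\theta/4$
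for $0\le t\le1$, we get
\[
D_B(\lambda)\le n\int_0^1\varphi\Big(\frac{t^\beta\cos\theta}4\Big){\rm d}t
\le n\beta\Big(\frac{4\lambda}{\cos\theta}\Big)^\gamma
\le\frac{16k\lambda^\gamma}{\cos\theta}\le\frac{K\lambda^\gamma}2 .
\]
Here $\mu<1$, so $K\lambda^\gamma\ge K\mu^\gamma=2\Lambda$. By \eqref{eq-K},
$D(\lambda)\ge K\lambda^\gamma-\Lambda\ge D_B(\lambda)$.

Next, let $x=(x_0,\ldots,x_{n-1})^{\rm T}$ solve $(I-B)x=(1,0,\ldots,0)^{\rm T}$.
We claim that
\begin{equation}\label{eq-tail}
\sum_{i\ge k}x_i^2>\epsilon^2\|x\|^2 .
\end{equation}
Rows $1,\ldots,n-1$ show that, up to a common nonzero factor, $x_{n-1-j}$ is the
coefficient $\psi_j$ of
\[
\Psi(\zeta)=\frac1{(1-\zeta)^\beta-8\mu\zeta}
=\sum_{i\ge0}(8\mu\zeta)^i(1-\zeta)^{-\beta(i+1)} .
\]
The $\psi_j$ are nondecreasing, and the term $i=0$ gives
$\psi_j\ge\prod_{t=1}^j(1+(\beta-1)/t)\ge(j+1)^{\beta-1}$. Let
$d=\max\{1/n,128\Lambda/K\}\le128$ and $\rho=1/(1+d)$. Then
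\[
(1-\rho)^\beta/\rho=d^\beta(1+d)^{1-\beta}\ge127(\Lambda/K)^\beta\ge16\mu ,
\]
so the series converges at $\rho$ and $\Psi(\rho)\le2(1-\rho)^{-\beta}$. By
monotonicity of the $\psi_j$ and $dn\le\Lambda/2$,
\[
\psi_{n-1}\le(1-\rho)\rho^{1-n}\Psi(\rho)\le2d^{1-\beta}\rho^{-n}
\le2n^{\beta-1}\epsilon^{-1/2}.
\]
Thus $\sum_{j<n}\psi_j^2\le32k^{2\beta-1}/\epsilon$, whereas
$\sum_{j<k}\psi_j^2\ge k^{2\beta-1}/3$. The ratio is at least
$\epsilon/96>\epsilon^2$, which proves \eqref{eq-tail}.

Finally, let $l=n+k+1$ and $T(v)=UBU^{\rm T}v+q_0$, where the orthonormal columns
$q_0,\ldots,q_{n-1}$ of $U$ are chosen while the method runs. When $y_i$ is
submitted, $i\le k$, choose $q_{i-1}$ orthogonal to $y_1,\ldots,y_i$ and to the
earlier columns. After the output, choose $q_k,\ldots,q_{n-1}$ orthogonal to
$y_1,\ldots,y_{k+1}$ and to the earlier columns. Then $U^{\rm T}y_i$ vanishes in
all positions $j\ge i-1$. Since $B$ is upper Hessenberg, $T(y_i)$ depends only on
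$y_i$ and $q_0,\ldots,q_{i-1}$, so the answers are consistent. The matrix
$A=UBU^{\rm T}$ is orthogonally similar to $B\oplus0$ and belongs to
$\mathcal A(\theta,D)$. We have $v^*=Ux$ and
$\|y_{k+1}-v^*\|^2\ge\sum_{i\ge k}x_i^2$, and \eqref{eq-tail} finishes the proof.
\end{proof}

For fixed $\theta$ and $\epsilon\le1/100$, Corollary \ref{cor} and Theorem
\ref{th-lower} show that the deterministic evaluation complexity of
$\mathcal A(\theta,D)$ has order $K(\epsilon)$, with or without a projection. One
algorithm attains this order for all $\theta$ and $D$.

Not every property of GMRES can be kept. If $A$ is symmetric with two distinct
eigenvalues and $\Omega=\R^l$, the Krylov spaces have dimension at most two, and
p-Anderson stops within three evaluations. With a box, the gap between the two
eigenvalues can be of no use.

\begin{proposition}\label{prop-gap}
Let $0<c<1$ and $k\ge1$. For every deterministic method with $k$ evaluations,
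there are a box $\Omega$ and a map $T(v)=Av+b$, with $A$ symmetric and
$A^2=c^2I$, such that for $v_0=0$ we have $v^*\ne v_0$ and
\[
\|y_{k+1}-v^*\|\ge\frac1{\sqrt2}\Big(\frac c{1+\sqrt{1-c^2}}\Big)^k\|v_0-v^*\| .
\]
\end{proposition}
\begin{proof}
Let $n=2k$, $r=n+k+1$ and $\Omega=\R^r\times\R^r_+$. Take orthonormal vectors
$q_i\in\R^r\times\{0\}$ and $q_i'\in\{0\}\times\R^r$, $0\le i<n$. The vectors
$d_i=q_i+q_i'-q_{i+1}+q_{i+1}'$ are orthogonal and have norm $2$. Set
\[
A=c\Big(I-\frac12\sum_{i=0}^{n-2}d_id_i^{\rm T}\Big),\qquad
b=q_0-\frac1{1-c}(0,\mathbf 1),
\]
where $\mathbf 1\in\R^r$ is the vector of ones. Then $A^2=c^2I$. Let $x$ solve
\[
x_i=\tfrac c2(x_{i-1}+x_{i+1})+\delta_{i0}\quad(0\le i<n),\qquad
x_{-1}=x_0,\quad x_n=x_{n-1},
\]
and put $v=\sum_{i=0}^{n-1}x_iq_i$. The first block of $Av+b$ equals that of $v$.
The second block is nonpositive because $\|v\|\le1/(1-c)$. Hence $v^*=v$.

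The $x_i$ are proportional to $\cosh((n-\frac12-i)g)$, where $g>0$ and
$\cosh g=1/c$. Thus $|x_i|$ decreases, and $|x_{i+k}|\ge{\rm e}^{-kg}|x_i|$ for
$i<k$. So $\sum_{i=k}^{n-1}x_i^2\ge{\rm e}^{-2kg}\|v^*\|^2/2$. If $y_i$ is
orthogonal to $q_j$ and $q_j'$ for all $j\ge i-1$, then $T(y_i)$ involves only the
pairs with $j\le i-1$. The pairs can therefore be chosen during the run, as in
the previous proof, with $q_k,\ldots,q_{n-1}$ orthogonal to $y_{k+1}$. Since
${\rm e}^{-g}=c/(1+\sqrt{1-c^2})$, the result follows.
\end{proof}

\section{Applications and examples}\label{sec5}
In both examples $H$ is the identity. The bounds follow from Corollary \ref{cor};
we report no numerical experiments.

\subsection{Obstacle problem}
Discretize the obstacle problem for $-\Delta$ on $(0,1)^d$, $d\ge2$, with
Dirichlet data, by centered differences with mesh size $h$. This gives
$v=\max\{Av+b,\psi\}$, where $A$ is the Jacobi matrix and $\psi$ is the obstacle.
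Here $\theta=0$, and the eigenvalues of $S$ are
\[
\frac2d\sum_{i=1}^d\sin^2\frac{\pi j_ih}2\ \ge\ \frac{2h^2}d\sum_{i=1}^dj_i^2,
\qquad1\le j_i<1/h .
\]
At most $(dt/2)^{d/2}h^{-d}$ of them lie below $t$. Integration against
${\rm d}t/t$ gives $D_A(\lambda)\le(d\lambda/2)^{d/2}h^{-d}$. Let
$\Lambda=\log(1/\epsilon)\ge1$. If $\Lambda\le h^{-d}$, the choice
$\lambda=2h^2\Lambda^{2/d}/d$ in \eqref{eq-K}, with $D=D_A$, gives
\[
K(\epsilon)\le\sqrt{2d}\;h^{-1}\Lambda^{1-1/d}.
\]
If $\Lambda>h^{-d}$, Theorem \ref{th-basic} gives termination within
$h^{-d}\le h^{-1}\Lambda^{1-1/d}$ evaluations. So p-Anderson needs
$O(h^{-1}\Lambda^{1-1/d})$ evaluations for every obstacle, degenerate or not. The
bounds based on the condition number are $O(h^{-2}\Lambda)$ for Picard iteration
and $O(h^{-1}\Lambda)$ for accelerated gradient projection. As $A$ is sparse,
this comparison concerns evaluations and not running time.

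\subsection{Minimax problem}
Consider, as in \cite{BC}, the saddle point problem for
$\frac12x^{\rm T}C_1x+x^{\rm T}By-\frac12y^{\rm T}C_2y$ plus linear terms, over
$x,y\ge0$, with $C_1$ and $C_2$ symmetric positive definite. It has the form
\eqref{eq-T} with
\[
A=I-\eta M_0,\qquad M_0=\begin{pmatrix}C_1&B\\-B^{\rm T}&C_2\end{pmatrix},\qquad\eta>0 .
\]
Let $S_0={\rm diag}(C_1,C_2)$ have condition number $\kappa$. Then
$M_0=S_0^{1/2}(I+Z)S_0^{1/2}$ with $Z$ skew-symmetric, and (ii) holds with
$\tan\theta=\|Z\|=\|C_1^{-1/2}BC_2^{-1/2}\|$. Also
$\|M_0v\|^2\le\|S_0\|\ip{S_0v}v/\cos^2\theta$. Hence $\eta=\cos^2\theta/\|S_0\|$
gives $\|A\|<1$ and $\lambda_1=\cos^2\theta/\kappa$. For fixed $\theta$,
p-Anderson needs $O(\kappa^\gamma\log(1/\epsilon))$ evaluations, without separate
access to the blocks of $M_0$. For instance, $\gamma\le2/3$ if $\|Z\|\le1$.

\section{Conclusions}
Bian and Chen \cite{BC} used smoothing to recover the local Picard factor for the
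composite max problem. For affine $H$ and $Q$, mixing inside the projection
recovers the Krylov rates that are determined by the sector angle and the small
eigenvalues. These rates hold globally and need no parameters. For each fixed
angle they are optimal, up to a constant, among deterministic methods on the
classes $\mathcal A(\theta,D)$. For nonlinear $H$ and $Q$ our result is local. We
have not tried to optimize the constants. It remains open whether the same rates
can be reached with only a bounded number of projections per evaluation.

\end{document}
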